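\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\mO}{\mathcal O}
\newcommand{\mH}{\mathcal H}
\newcommand{\mN}{\mathcal N}
\newcommand{\sA}{\mathsf A}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ord}{ord}

\title[The Oversmoothing Ratio Determines the Graph]{The Oversmoothing Ratio of Finite Width ReLU Graph Neural Networks Determines the Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article asks which properties of a graph are recorded by the oversmoothing ratio of DeZoort and Hanin, a number obtained by averaging a ReLU graph neural network over its random initialization. We use residual aggregation operators and one-hot inputs, and let the widths be proportional to $n$. First, we prove that graphs which the $d$-dimensional Weisfeiler--Leman test cannot separate have ratios that agree up to $O(n^{-\lfloor d/2\rfloor})$. Second, we prove that at finite width the ratios determine the graph, including its edge weights, up to isomorphism. Indeed, for each $N\geq5$ there is one architecture whose mean squared output at initialization takes a different value on every connected graph with $N$ vertices. Finally, we show that the linear relation between the power of $1/n$ and the Weisfeiler--Leman dimension is sharp up to a constant factor.
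\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A graph neural network (GNN) alternates vertexwise nonlinear layers with an aggregation operator. At initialization its features drift towards the top eigenspace of that operator. DeZoort and Hanin \cite{DH23} measure this drift in finite width ReLU networks by the \emph{oversmoothing ratio}, a quotient of two averages over the weights. Their estimates for the ratio involve only a few eigenvalues of the operator, and the widths do not appear in them.

What does the ratio really depend on? Is it a function of the spectrum, and does the width affect what it can detect? We answer these questions for the residual aggregation operators studied in \cite{DH23}. Our yardstick is the $d$-dimensional Weisfeiler--Leman test ($d$-WL), the standard hierarchy of incomplete graph isomorphism tests.

\begin{itemize}
\item[\textbf{(1)}] \textbf{Each order in $1/n$ has limited power.} The infinite width ratio is determined by $2$-WL. Its correction of order $n^{-k}$ is determined by $(2k+2)$-WL, at every depth. See Theorem \ref{thm:wl}.

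\item[\textbf{(2)}] \textbf{Together, the orders determine the graph.} Any two non-isomorphic connected weighted graphs on at least five vertices have different ratios for some architecture. No weights are trained or chosen. See Theorem \ref{thm:complete} and Corollary \ref{cor:one}.

\item[\textbf{(3)}] \textbf{The rate in (1) is sharp up to a constant.} For every $d$ there are weighted graphs that $d$-WL cannot separate but whose ratios differ at order $n^{-k}$ with $k=O(d)$. See Theorem \ref{thm:sharp}.
\end{itemize}

Thus the finite width expansion of a random GNN, a tool from the study of signal propagation, passes every level of the Weisfeiler--Leman hierarchy.

\subsection*{Outline} In \S\ref{sec:inf} we fix the model and describe the results and the main idea informally. Related work is discussed in \S\ref{sec:lit}. The precise statements are in \S\ref{sec:results} and the proofs are in \S\ref{sec:proofs}.

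\section{Informal Overview of Theorems}\label{sec:inf}

\subsection{Definitions and Assumptions}\label{sec:def}

Let $V$ be a finite set. We call $P\in\R^{V\times V}$ \emph{admissible} if it is symmetric, has non-negative entries, is irreducible, and has top eigenvalue $1$. The standard example is the symmetrically normalized adjacency matrix, with self-loops, of a connected graph. The top eigenspace is spanned by a unit vector $\nu$ with positive entries, and we put $\Pi_1=\nu\nu^T$. Two operators are \emph{isomorphic} if they differ by a relabeling of $V$. The residual aggregation operators are
\[
P_t=(1-t)I+tP,\qquad 0\leq t<\tfrac12 .
\]
They are positive definite in this range of $t$.

An \emph{architecture} consists of a depth $L$, strengths $t_1,\dots,t_L\in[0,\frac12)$, and positive integers $c_1,\dots,c_L$. The hidden widths are $n_\ell=c_\ell n$. With $\sigma$ the ReLU, the network is
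\begin{equation}\label{eq:net}
z^{(1)}=xW^{(1)},\qquad z^{(\ell+1)}=P_{t_\ell}\,\sigma\big(z^{(\ell)}\big)W^{(\ell+1)},\qquad 1\leq\ell\leq L.
\end{equation}
All weights are independent centered Gaussians. The entries of $W^{(1)}$ have variance $1$, and those of $W^{(\ell+1)}$ have the He variance $2/n_\ell$. Writing $z_i^{(\ell)}\in\R^V$ for a column of $z^{(\ell)}$, we define
\[
K^{(\ell)}=\E\big[z_i^{(\ell)}(z_i^{(\ell)})^T\big],\qquad m^{(\ell)}=\tr K^{(\ell)},\qquad r^{(\ell)}=\frac{\tr(\Pi_1K^{(\ell)})}{\tr K^{(\ell)}} .
\]
Here $m^{(\ell)}$ is the mean squared output and $r^{(\ell)}$ is the oversmoothing ratio of \cite{DH23}.

Although \cite{DH23} describes the ratio as independent of the input, the identity $r^{(1)}=\|\Pi_1x\|_F^2/\|x\|_F^2$ shows that an input must be specified. We always use the one-hot input $x=I$. The entries of $z^{(1)}$ are then iid, so $m^{(\ell)}$ and $r^{(\ell)}$ are isomorphism invariants of $P$.

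\subsection{What the Ratio Misses}

Put $A=P_{t_L}\cdots P_{t_1}$. If the ReLU is replaced by the identity, then $r^{(L+1)}=1/\tr A^2$ at all widths, which depends only on the spectrum. If we keep the ReLU and take $n_1=1$, then $\sigma(z^{(1)})$ is a single non-negative vector and the later nonlinearities factor out. The ratio then depends only on the spectrum and the sums $\one^TP^j\one$. Very wide networks are also limited.

\begin{theorem}[Informal Version of Theorem \ref{thm:wl}]
Graphs that are equivalent under $d$-WL have the same oversmoothing ratios up to $O(n^{-\lfloor d/2\rfloor})$.
\end{theorem}

For example, strongly regular graphs with equal parameters are $2$-WL equivalent. So the Shrikhande graph and the $4\times4$ rook's graph oversmooth identically at infinite width, for every depth and all $t_\ell$.

\subsection{What the Ratio Detects}

At finite width those two graphs do not oversmooth identically, and neither does any other pair.

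\begin{theorem}[Informal Version of Theorem \ref{thm:complete}]
The finite width oversmoothing ratios determine $P$ up to isomorphism.
\end{theorem}

The difficulty is that the network offers very little to choose. The activation is fixed, the weights are averaged out, and the observable is quadratic. The proof uses finite width only in the first layer, where it gives each vertex an independent random feature norm $a_v$. Long runs of wide layers with $t=0$ then make all features nearly parallel while preserving these norms. In this collapsed regime the ReLU and the aggregation step become two explicit vector fields on the small angles between features. Their commutators can be recovered from linear combinations of the numbers $m^{(L+1)}$ over different architectures. They carry out a color refinement on pairs of vertices, in which the $a_v$ serve as unique identifiers.

These results are structural. The differences they produce can be extremely small, and they give no efficient isomorphism test.

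\section{Review of Literature}\label{sec:lit}

The first relevant line of work concerns oversmoothing, identified in \cite{LHW18}. Its rate is bounded through the second eigenvalue in \cite{OS19} for deterministic weights and in \cite{DH23} for random ReLU networks. The exact almost sure rate for linear networks is found in \cite{CLC25}. We take our model from \cite{DH23} but use none of these estimates. We know of no earlier study of the inverse problem.

The second line concerns expressivity. Message passing from constant features is limited by $1$-WL \cite{XHLJ19,MRF19}, and generic weights attain this limit for suitable analytic activations \cite{AGA23}. With vertex identifiers or random features, networks with suitably chosen weights are universal \cite{MSRR19,ACGL21,GMW26}. The use of random numbers as identifiers comes from this literature, see also \cite{SYK21}, and a link between random features and $2$-WL appears in \cite{PBL20}.

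Two works in this line are closest to ours. Kanatsoulis and Ribeiro \cite{KR22} show that the output variance of suitably chosen graph filters driven by white noise separates graphs with different spectra. Corollary \ref{cor:one} concerns the same kind of statistic, and for a deep ReLU network it needs no spectral hypothesis. Nerem et al.\ \cite{NBV26} construct, for each $d$, a network with random vertex colors that separates some $d$-WL equivalent pair. Their networks, like those in the universality theorems, have weights designed for the task. The existence of such weights does not show that anything survives averaging over the initialization, which is what we prove.

The third line concerns wide random networks. The infinite width ReLU kernel is computed in \cite{CS09}, its large depth asymptotics in \cite{HDR19}, and its graph version is studied in \cite{NAC23}. The $1/n$ expansion for fully connected networks is developed in \cite{Yai20,RYH22,Han22}. Our Lemma \ref{lem:regular} is a graph version of the cumulant estimates in \cite{Han22}.

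Finally, generating new operations by commutators is a standard device in geometric control. The examples in Theorem \ref{thm:sharp} are built from the graphs of Cai, F\"urer and Immerman \cite{CFI92}.

\section{Theoretical Results}\label{sec:results}

Throughout, $P$ and $P'$ are admissible operators on the same set $V$. For a fixed architecture, $r^{(L+1)}$ has an asymptotic expansion in powers of $1/n$ (Lemma \ref{lem:regular}). The \emph{separation order} $\ord(P,P')$ is the least $k\geq0$ such that, for some architecture and some $c\neq0$,
\[
r^{(L+1)}_P-r^{(L+1)}_{P'}=c\,n^{-k}+O(n^{-k-1}).
\]
It is $\infty$ if there is no such $k$. Implied constants may depend on the operators and the architecture.

\subsection{Each Order is Bounded by a Weisfeiler--Leman Test}

For $d\geq2$, the $d$-WL test colors tuples $\mathbf v\in V^d$. The initial color records which entries of $\mathbf v$ coincide, together with the submatrix $P[\mathbf v]=(P_{v_iv_j})_{i,j\leq d}$. Write $\mathbf v[i\to w]$ for $\mathbf v$ with $v_i$ replaced by $w$. A refinement step appends to the color $\chi(\mathbf v)$ the multiset
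\[
\big\{\!\!\big\{\,\big(\chi(\mathbf v[1\to w]),\dots,\chi(\mathbf v[d\to w])\big):w\in V\,\big\}\!\!\big\}.
\]
The test is run on $P$ and $P'$ together until it stabilizes. The operators are \emph{$d$-WL equivalent} if every stable color occurs equally often for both. This is the convention of \cite{CFI92}, called folklore WL in the GNN literature.

\begin{theorem}\label{thm:wl}
If $d\geq2$ and $P,P'$ are $d$-WL equivalent, then $\ord(P,P')\geq\lfloor d/2\rfloor$.
\end{theorem}

The proof is in \S\ref{sec:wl-pf}.

\subsection{The Ratios Determine the Operator}

\begin{theorem}\label{thm:complete}
Let $|V|\geq5$. Then $\ord(P,P')=\infty$ if and only if $P$ and $P'$ are isomorphic.
\end{theorem}

The proof is in \S\ref{sec:labels}--\ref{sec:complete-pf}. For unweighted graphs of a given size, a single network suffices.

\begin{corollary}[One Number Identifies the Graph]\label{cor:one}
For each $N\geq5$ there is a depth $L$ with the following property. For almost every $(t_1,\dots,t_L)\in[0,\frac12)^L$, every sufficiently large integer $C$, and then every sufficiently large $n$, consider the network with
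\[
n_1=n,\qquad n_2=\dots=n_L=Cn
\]
and the standard normalized adjacency operator. Then $m^{(L+1)}$ takes different values on any two non-isomorphic connected graphs with $N$ vertices. So does the sequence $(r^{(2)},\dots,r^{(L+1)})$.
\end{corollary}

The proof is in \S\ref{sec:cor-pf}. It gives no explicit bound on $L$, $C$ or $n$. We do not know whether one can take $C=1$.

\subsection{The Linear Rate is Sharp}

\begin{theorem}\label{thm:sharp}
There is an absolute constant $C$ such that for every $d\geq2$ there are $d$-WL equivalent admissible operators $P,P'$ on at most $Cd$ vertices with
\[
\lfloor d/2\rfloor\leq\ord(P,P')\leq Cd .
\]
\end{theorem}

In particular, no fixed order of the expansion is a complete invariant, and no fixed WL test determines all orders. The proof is in \S\ref{sec:sharp-pf}.

\section{Proofs}\label{sec:proofs}

\subsection{Preparatory Results}\label{sec:prep}

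Given the earlier layers, the columns of $z^{(\ell)}$ are iid $N(0,\hat K^{(\ell)})$, where
\begin{equation}\label{eq:rec}
\hat K^{(1)}=I,\qquad \hat\Phi^{(\ell)}=\frac2{n_\ell}\sum_{i=1}^{n_\ell}\sigma(z_i^{(\ell)})\sigma(z_i^{(\ell)})^T,\qquad \hat K^{(\ell+1)}=P_{t_\ell}\hat\Phi^{(\ell)}P_{t_\ell}.
\end{equation}
Thus $K^{(\ell)}=\E\hat K^{(\ell)}$. We also write
\[
\Phi(K)=2\,\E_{z\sim N(0,K)}\big[\sigma(z)\sigma(z)^T\big],\qquad \Psi_t(K)=P_t\Phi(K)P_t .
\]
The map $\Phi$ preserves the diagonal. If $K$ is positive definite, the support of $\sigma(z)$ is the whole non-negative orthant, so $\Phi(K)$ and $\Psi_t(K)$ are positive definite.

Call a sequence of random vectors $X_n$ \emph{regular} if, for every $j\geq1$, each joint cumulant of order $j$ of its coordinates is $O(n^{1-j})$ and has an asymptotic expansion in powers of $1/n$. Its \emph{center} is $\lim_n\E X_n$.

\begin{lemma}\label{lem:regular}
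\textup{(a)} Let $X_n$ be regular with center $x_*$. Let $\psi$ be a vector-valued function of polynomial growth that is smooth near $x_*$. Then $\psi(X_n)$ is regular. For each $k$, any given cumulant of $\psi(X_n)$ equals, up to $O(n^{-k})$, a fixed polynomial in cumulants of $X_n-x_*$ and derivatives of $\psi$ at $x_*$.

\textup{(b)} For every architecture, $\hat K^{(\ell)}$ and $\hat\Phi^{(\ell)}$ are regular. Their centers are positive definite and independent of the $c_\ell$. The coefficients in the expansions of their cumulants are real analytic in $(t_\ell)$ and polynomial in $(1/c_\ell)$. Setting $1/c_\ell=0$ gives the coefficients for the recursion in which $\hat\Phi^{(\ell)}$ is replaced by $\Phi(\hat K^{(\ell)})$.
\end{lemma}

\begin{proof}
(a) Cumulants of $X_n-x_*$ of order $j$ are $O(n^{-j/2})$, so $X_n-x_*$ is $O(n^{-1/2})$ in every $L^q$. Replacing $\psi$ by its Taylor polynomial of degree $2k$ therefore changes each cumulant by $O(n^{-k})$. By multilinearity it remains to treat the joint cumulant of $j$ non-constant monomials in $X_n-x_*$, with $p$ factors in total.

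By the Leonov--Shiryaev formula \cite{LS59}, this cumulant is a sum over those partitions of the $p$ factors that connect the $j$ monomials. Each term is the product of the cumulants of the blocks. A partition with $b$ blocks contributes $O(n^{b-p})$. The bipartite multigraph with the monomials and blocks as vertices and the factors as edges is connected, so $p\geq j+b-1$. This gives the bound $O(n^{1-j})$.

(b) We use induction on $\ell$. Let $Y_1,\dots,Y_j$ be entries of $\hat\Phi^{(\ell)}$. Given $\hat K^{(\ell)}$, the joint cumulant of $(Y_i)_{i\in S}$ is $n_\ell^{1-|S|}\psi_S(\hat K^{(\ell)})$, where $\psi_S(K)$ is the corresponding cumulant of entries of $2\sigma(z)\sigma(z)^T$ for $z\sim N(0,K)$. The function $\psi_S$ has polynomial growth. Writing it in terms of the Gaussian density shows that it is real analytic on positive definite matrices. The law of total cumulance \cite{Bri69} gives
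\begin{equation}\label{eq:total}
\kappa(Y_1,\dots,Y_j)=\sum_{\mathcal Q}(c_\ell n)^{|\mathcal Q|-j}\,\kappa\big(\psi_S(\hat K^{(\ell)}):S\in\mathcal Q\big),
\end{equation}
where $\mathcal Q$ runs over partitions of $\{1,\dots,j\}$. By (a), each term is $O(n^{1-j})$ and has an expansion of the stated kind. At $1/c_\ell=0$ only the partition into singletons remains, and it gives the cumulant of the entries of $\Phi(\hat K^{(\ell)})$. Finally, $\hat K^{(\ell+1)}$ is linear in $\hat\Phi^{(\ell)}$, with coefficients polynomial in $t_\ell$.
\end{proof}

The next lemma lets us work with $m$ in place of $r$.

\begin{lemma}\label{lem:trace}
We have
\[
m^{(L+1)}=|V|\prod_{\ell=1}^L\frac{r^{(\ell+1)}\big|_{t_\ell=0}}{r^{(\ell+1)}}.
\]
\end{lemma}

\begin{proof}
Since $P_t\nu=\nu$, the numerator of $r^{(\ell+1)}$ does not depend on $t_\ell$. At $t_\ell=0$ its denominator is $\E\tr\Phi(\hat K^{(\ell)})=m^{(\ell)}$. So the $\ell$th factor is $m^{(\ell+1)}/m^{(\ell)}$, and $m^{(1)}=|V|$.
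\end{proof}

Let $E$ be the set of \emph{all} unordered pairs $e=uv$ of distinct vertices. We call $e$ an \emph{edge} of $P$ if $P_{uv}>0$. On positive definite matrices we use the coordinates
\[
a_v=\sqrt{K_{vv}},\qquad D_{uv}=1-\frac{K_{uv}}{a_ua_v},
\]
and we also view $D$ as a symmetric matrix with zero diagonal. By \cite{CS09}, $\Phi$ fixes $a$ and replaces each $D_e$ by $\varphi(D_e)$, where $\varphi(1-\cos\theta)=1-\cos\theta-(\sin\theta-\theta\cos\theta)/\pi$. Hence
\begin{equation}\label{eq:phi}
\varphi(D)=D-D^{3/2}h(D),\qquad h\text{ analytic near }0,\qquad h(0)=2\gamma,\quad \gamma=\frac{\sqrt2}{3\pi}.
\end{equation}
From now on, \emph{convergence of functions means uniform convergence of all derivatives on compact sets.} The pointwise form of the next lemma is in \cite{HDR19}.

\begin{lemma}\label{lem:collapse}
The iterates of $\varphi$ satisfy $\gamma^2M^2\varphi^{\circ M}\to1$ on $(0,2)$ as $M\to\infty$.
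\end{lemma}

\begin{proof}
Since $0<\varphi(D)<D$, the iterates decrease to $0$. By \eqref{eq:phi}, $\varphi(D)^{-1/2}-D^{-1/2}\to\gamma$ as $D\to0$, which gives pointwise convergence. The Hermite expansion of $\sigma$ shows that $f(\rho)=1-\varphi(1-\rho)$ is a power series with non-negative coefficients summing to $1$. The same then holds for $f^{\circ M}$. Therefore $|1-f^{\circ M}(\rho)|\leq2(1-f^{\circ M}(0))=O(M^{-2})$ on the complex unit disc, and Vitali's theorem applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:wl}}\label{sec:wl-pf}

Put $k=\lfloor d/2\rfloor$. Write $\mathbf v\sim\mathbf v'$ if the stable color of $\mathbf v$ for $P$ equals that of $\mathbf v'$ for $P'$. By stability there is then a bijection $w\mapsto w'$ with $\mathbf v[i\to w]\sim\mathbf v'[i\to w']$ for all $i$. Since $d\geq2$, this bijection satisfies $(P_t)_{v_iw}=(P'_t)_{v_i'w'}$, and it sends $v_i$ to $v_i'$. Taking $w=v_j$ shows that $\sim$ survives copying one entry over another. It also survives permuting entries, by the symmetry of the definition. So it survives every reindexing $\mathbf v\mapsto(v_{i_1},\dots,v_{i_d})$.

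Call an $n$-dependent quantity $T(\mathbf v)$, defined for both operators, \emph{matched} if $T_P(\mathbf v)-T_{P'}(\mathbf v')=O(n^{-k})$ whenever $\mathbf v\sim\mathbf v'$. If $T$ is matched, then so are its reindexings, and so is
\begin{equation}\label{eq:slot}
\mathbf v\mapsto\sum_w(P_t)_{v_iw}\,T(\mathbf v[i\to w]).
\end{equation}
The same holds with $P$ in place of $P_t$.

We show by induction that all cumulants of the random matrix $\hat K^{(\ell)}[\mathbf v]$ are matched. This is clear for $\ell=1$. Assume it for $\ell$, so that in particular the two centers agree. For entries of $\hat\Phi^{(\ell)}[\mathbf v]$, the functions $\psi_S$ in \eqref{eq:total} depend only on the submatrix indexed by the vertices of $\mathbf v$, and they are the same for both operators. Lemma \ref{lem:regular}(a) then shows that all cumulants of $\hat\Phi^{(\ell)}[\mathbf v]$ are matched.

For $j\leq k$, apply \eqref{eq:slot} in each of the first $2j\leq d$ slots to
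\[
T(\mathbf v)=\kappa\big(\hat\Phi^{(\ell)}_{v_1v_2},\dots,\hat\Phi^{(\ell)}_{v_{2j-1}v_{2j}}\big).
\]
By multilinearity, the result is the corresponding cumulant of $\hat K^{(\ell+1)}$. After reindexing, all cumulants of $\hat K^{(\ell+1)}[\mathbf v]$ of order at most $k$ are matched. Those of higher order are $O(n^{-k})$ by regularity. This completes the induction.

It follows that $\one_{\{v_1=v_2\}}\big(q(P)K^{(\ell)}\big)_{v_1v_2}$ is matched for every polynomial $q$. Sum over $\mathbf v$ and use that the color counts agree. This shows that $\tr(q(P)K^{(\ell)})$ agrees for the two operators up to $O(n^{-k})$. The choice $q=1$ gives the denominator of $r^{(\ell)}$. The numerator is given by a polynomial with $q(1)=1$ that vanishes at all other eigenvalues of $P$ and $P'$. \qed

\subsection{Extracting Labels from the Mean Squared Output}\label{sec:labels}

This subsection contains the construction behind Theorems \ref{thm:complete} and \ref{thm:sharp}. A \emph{family} is a pair of functions $F=(F_P,F_{P'})$. A formula written with $P$ defines both members, and scalar coefficients are always common to both.

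Let $\mO_0$ be the closed linear span of the families
\begin{equation}\label{eq:obs}
K\mapsto\tr\big(\Psi_{t_j}\circ\dots\circ\Psi_{t_1}(K)\big),\qquad j\geq0,\quad t_i\in[0,\tfrac12),
\end{equation}
on positive definite matrices. It is invariant under $F\mapsto F\circ\Psi_t$.

For a function $F$ that is smooth near $\Phi(I)$, evaluate its Taylor polynomial of degree $2k$ about $\Phi(I)$ at $\hat\Phi^{(1)}$, with $n_1=n$, and take the expectation. The result is a polynomial in $1/n$. Let $\langle F\rangle_k$ be its coefficient of $n^{-k}$. We say that $P$ and $P'$ \emph{agree at order $k$} if $\langle F_P\rangle_k=\langle F_{P'}\rangle_k$ for all $F\in\mO_0$. Since $\langle\cdot\rangle_k$ is linear and continuous, it suffices to check this on the families \eqref{eq:obs}.

\begin{lemma}\label{lem:noise}
\textup{(a)} If $k<\ord(P,P')$, then $P$ and $P'$ agree at order $k$.

\textup{(b)} Suppose $F$ depends only on $a$, and $F(\one+y)=U(y)+O(|y|^{2k+1})$, where $U\geq0$ is a nonzero homogeneous polynomial of degree $2k$. Then $\langle F\rangle_k>0$.
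\end{lemma}

\begin{proof}
(a) All ratios have positive limits as $n\to\infty$. So, by Lemma \ref{lem:trace}, the coefficient of $n^{-k}$ in $m^{(L+1)}$ is the same for $P$ and $P'$ in every architecture. This is an identity of polynomials in the $1/c_\ell$. Set $t_1=0$, $c_1=1$, and $1/c_\ell=0$ for $\ell\geq2$. By Lemma \ref{lem:regular}, the coefficient becomes $\langle F\rangle_k$ for a family $F$ as in \eqref{eq:obs}, and every such family arises in this way.

(b) The Taylor polynomial in question is $U$ evaluated at $y_v=(K_{vv}-1)/2$. The entries $\hat\Phi^{(1)}_{vv}$ are independent averages of $n$ iid variables with mean $1$ and variance $5$. The central limit theorem, with convergence of moments, gives $\langle F\rangle_k=\E\,U(Y)>0$ for $Y\sim N(0,\frac54I)$.
\end{proof}

We now describe a large supply of elements of $\mO_0$. For a symmetric matrix $B$, put $q_{uw}=B_{uw}a_w/a_u$ and define
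\begin{equation}\label{eq:RH}
R^B_{uv}=q_{uv}+q_{vu}+\sum_{w\neq u}q_{uw}+\sum_{w\neq v}q_{vw},\qquad H^B_{uv,vw}=q_{uw}-q_{vw}\quad(u,v,w\text{ distinct}).
\end{equation}
Set $H^B_{ee'}=0$ when $e$ and $e'$ are equal or disjoint. Neither $R^B$ nor $H^B$ depends on the diagonal of $B$. The rows of $H^B$ sum to zero, because $H^B_{uv,vw}=-H^B_{uv,uw}$. For a polynomial $g$ and a vector $\lambda$ indexed by $E$, let
\begin{equation}\label{eq:A}
\sA^B_g(\lambda)_e=\sum_{e'\in E}H^B_{ee'}\Big(3(\lambda_e-\lambda_{e'})^2g(\lambda_{e'})-(\lambda_e-\lambda_{e'})^3g'(\lambda_{e'})\Big).
\end{equation}

Let $\Lambda$ be the smallest real vector space of families $(\lambda_e(a))_{e\in E}$ that contains $R:=R^P$ and is closed under $\sA^P_g$ and $\sA^{\Pi_1}_g$ for all real polynomials $g$. We call its elements \emph{labels}. Their entries are Laurent polynomials in $a$. If $\lambda^1,\dots,\lambda^p$ are labels, then $\sA^B_g(\sum_i\tau_i\lambda^i)$ is a polynomial in $\tau\in\R^p$ with values in $\Lambda$, for $B\in\{P,\Pi_1\}$. Consequently
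\begin{equation}\label{eq:polar}
\text{every coefficient of this polynomial in $\tau$ is a label.}
\end{equation}
Let $\mathcal R$ be the unital algebra generated by $\Lambda$ under entrywise products, and put $\omega_{uv}=P_{uv}a_ua_v$.

\begin{proposition}\label{prop:labels}
For every $\phi\in\mathcal R$, the family $\sum_{e\in E}\omega_e\phi_e$ belongs to $\mO_0$.
\end{proposition}

\begin{proof}
\emph{Step 1: small angles.} Let $\mathcal C$ be the open cone of symmetric matrices $D$ with zero diagonal that are negative definite on $\one^\perp$. Such matrices have positive off-diagonal entries, and $\mathcal C$ contains the matrix with all $D_e=1$. For $(a,D)$ in a compact subset of $(0,\infty)^V\times\mathcal C$ and small $\epsilon$, the coordinates $(a,\epsilon^2D)$ describe a positive definite matrix.

Let $\mO_1$ consist of the families $f$ on $(0,\infty)^V\times\mathcal C$ for which there are $F_\epsilon\in\mO_0$ with
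\[
f_\epsilon(a,D):=F_\epsilon(a,\epsilon^2D)\longrightarrow f(a,D)\qquad\text{as }\epsilon\to0 .
\]
This is a vector space, and it is closed by a diagonal argument. We also use the coordinates $\xi_e=D_e^{-1/2}$. The space $\mO_1$ has four properties.

\smallskip
(i) \emph{If $f\in\mO_1$ and $s>0$, the restriction of $f$ to $\xi=s\one$, a function of $a$ alone, lies in $\mO_0$.} Take $\epsilon=s/(\gamma M)$. Then
\[
(F_\epsilon\circ\Phi^{\circ M})(a,D)=f_\epsilon\big(a,\epsilon^{-2}\varphi^{\circ M}(D)\big),
\]
where $\varphi$ acts entrywise. By Lemma \ref{lem:collapse}, this converges to the restriction as $M\to\infty$.

\smallskip
(ii) \emph{The family $\sum_e\omega_e\xi_e^{-2}$ lies in $\mO_1$.} The coefficient of $t$ in $\tr\Psi_t(K)$ is $2\tr(P\Phi(K))-2\tr K$. So $\mO_0$ contains
\[
G=\tr(P\Phi(K))=a^TPa-2\sum_e\omega_e\varphi(D_e).
\]
It also contains $\lim_MG\circ\Phi^{\circ M}=a^TPa$. We may therefore take $F_\epsilon=\epsilon^{-2}\sum_e\omega_e\varphi(D_e)$.

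\smallskip
(iii) \emph{The operator $\mN=\sum_e\partial/\partial\xi_e$ preserves $\mO_1$.} In the rescaled coordinates, $\Phi$ acts by $D_e\mapsto D_e-\epsilon D_e^{3/2}h(\epsilon^2D_e)$. Since $f_\epsilon\to f$ with all derivatives, the rescalings of $(F_\epsilon\circ\Phi-F_\epsilon)/\epsilon$ converge to
\[
-2\gamma\sum_eD_e^{3/2}\,\partial_{D_e}f=\gamma\,\mN f .
\]

\smallskip
(iv) \emph{For $B=P-I$ and for $B=\Pi_1-I$, the following operator preserves $\mO_1$:}
\begin{equation}\label{eq:field}
\mH_B=\sum_u(Ba)_u\frac{\partial}{\partial a_u}+\frac12\sum_e\Big(R^B_e\xi_e-\sum_{e'}H^B_{ee'}\frac{\xi_e^3}{\xi_{e'}^2}\Big)\frac{\partial}{\partial\xi_e}.
\end{equation}
To see this, let $A$ be an invertible matrix such that $b=Aa$ has positive entries. Put $Q_{uw}=A_{uw}a_w/b_u$ and $S=QDQ^T$. If $K$ has coordinates $(a,\epsilon^2D)$, then $(AKA^T)_{uv}=b_ub_v(1-\epsilon^2S_{uv})$. In the rescaled coordinates, $K\mapsto AKA^T$ therefore converges to
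\[
\Gamma_A(a,D)=\Big(b,\ \big(S_{uv}-\tfrac12S_{uu}-\tfrac12S_{vv}\big)_{uv}\Big).
\]
Since $Q$ is invertible and $Q\one=\one$, the second component lies in $\mathcal C$. The rescaled $\Phi$ tends to the identity. Using $F_\epsilon\circ\Psi_t$, we conclude that $f\circ\Gamma_{P_t}\in\mO_1$ for $f\in\mO_1$. By taking finite differences, so are all its Taylor coefficients at $t=0$.

We have $\Gamma_{AA'}=\Gamma_A\circ\Gamma_{A'}$ wherever both sides are defined, because this holds before the limit. Differentiating $\Gamma_{I+\tau B}$ at $\tau=0$ gives $\dot a=Ba$ and
\[
\dot D_{uv}=\sum_wq_{uw}(D_{vw}-D_{uw}-D_{uv})+\sum_wq_{vw}(D_{uw}-D_{vw}-D_{uv}).
\]
That is, $\dot D_e=-R^B_eD_e+\sum_{e'}H^B_{ee'}D_{e'}$. Since $\dot\xi_e=-\frac12\xi_e^3\dot D_e$, the maps $\Gamma_{\exp(\tau B)}$ form the local flow of $\mH_B$, and $\mH_B$ is linear in $B$.

With $\Delta=P-I$ we have $\log P_t=\sum_{j\geq1}(-1)^{j-1}t^j\Delta^j/j$. The coefficient of $t^j$ in $f\circ\Gamma_{P_t}$ is thus $\frac{(-1)^{j-1}}{j}\mH_{\Delta^j}f$, plus a combination of products of the $\mH_{\Delta^i}$ with $i<j$ applied to $f$. By induction, every $\mH_{\Delta^j}$ preserves $\mO_1$. Finally, $\Pi_1-I$ is a polynomial in $\Delta$ without constant term, and one polynomial serves for both $P$ and $P'$. This proves (iv).

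\medskip
\emph{Step 2: nearly equal angles.} Let $\mO_2$ be the vector space of families $p(a,\eta)$ on $(0,\infty)^V\times\R^E$ for which there are $f_s\in\mO_1$ with
\[
f_s\big|_{\xi=s\one+\eta}\longrightarrow p(a,\eta)\qquad\text{as }s\to\infty .
\]
On each compact set the left side is defined for large $s$, because $\mathcal C$ is an open cone. By (i),
\begin{equation}\label{eq:eval}
p\in\mO_2\quad\Longrightarrow\quad p(a,0)\in\mO_0 .
\end{equation}

Let $\mH(s)$ be one of the two fields in (iv), written in the coordinates $(a,\eta)$. Its $s$-derivatives are its iterated commutators with $\mN$, written in the same coordinates. So for each $s$ they come from operators preserving $\mO_1$. For large $s$ there is a convergent Laurent expansion $\mH(s)=\sum_{j\leq1}s^j\mH_j$, and
\begin{equation}\label{eq:extract}
s^{-j}\prod_{i=j+1}^{1}\frac{s\partial_s-i}{j-i}\ \mH(s)\longrightarrow\mH_j .
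\end{equation}
Applying the left side to $f_s$ shows that each $\mH_j$ preserves $\mO_2$.

To identify the $\mH_j$, put $y=\eta_{e'}$ and $\delta=\eta_e-\eta_{e'}$. Then
\[
\frac{(s+\eta_e)^3}{(s+\eta_{e'})^2}=(s+y)+3\delta+\frac{3\delta^2}{s+y}+\frac{\delta^3}{(s+y)^2}.
\]
For $j\geq0$, the coefficient of $s^{-1-j}$ is $3\delta^2g_j(y)-\delta^3g_j'(y)$ with $g_j(y)=(-y)^j$. The $a$-derivatives in \eqref{eq:field} contribute only to $\mH_0$, and the rows of $H^B$ sum to zero. Hence
\begin{equation}\label{eq:coeffs}
\mH_1=\frac12\sum_eR^B_e\,\partial_{\eta_e},\qquad \mH_{-1-j}=-\frac12\sum_e\sA^B_{g_j}(\eta)_e\,\partial_{\eta_e}.
\end{equation}
The extraction \eqref{eq:extract} applies equally to
\[
\sum_e\omega_e(s+\eta_e)^{-2}=\sum_{j\geq0}(-1)^j(j+1)s^{-2-j}\sum_e\omega_e\eta_e^j .
\]
By (ii) and (iii), it shows that $\sum_e\omega_e\eta_e^j\in\mO_2$ for all $j\geq0$.

\medskip
\emph{Step 3: commutators.} For a family $\lambda=(\lambda_e(a))$, let $\partial_\lambda=\sum_e\lambda_e\partial_{\eta_e}$. The families for which $\partial_\lambda$ preserves $\mO_2$ form a vector space, and it contains $R$ by \eqref{eq:coeffs}. The field $\mH_{-1-j}$ has no $a$-derivatives, and its coefficients are homogeneous polynomials of degree $j+2$ in $\eta$. Its $(j+2)$-fold commutator with $\partial_\lambda$ is therefore
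\[
-\tfrac12(j+2)!\;\partial_{\mu},\qquad \mu=\sA^B_{g_j}(\lambda).
\]
Since $\sA^B_g$ is linear in $g$ and ignores the diagonal of $B$, it follows that $\partial_\lambda$ preserves $\mO_2$ for every label $\lambda$. For labels $\lambda^1,\dots,\lambda^j$ we obtain
\[
\partial_{\lambda^1}\cdots\partial_{\lambda^j}\sum_e\omega_e\eta_e^j=j!\sum_e\omega_e\lambda^1_e\cdots\lambda^j_e\in\mO_2 .
\]
By \eqref{eq:eval} this family lies in $\mO_0$, and such products span $\mathcal R$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:complete}}\label{sec:complete-pf}

Isomorphic operators have equal ratios. For the converse, by Lemma \ref{lem:noise}(a) it suffices to prove
\begin{equation}\label{eq:goal}
\text{if $P$ and $P'$ agree at every order, then they are isomorphic.}
\end{equation}
We write $a'$ for the variables of the $P'$ member of a family, and $E'$ for its copy of $E$.

\medskip
\emph{Step 1: two edges with the same labels.} For an edge $e$ of $P$, let $\mathfrak p_e$ be the kernel of the homomorphism $\mathcal R\to\R(a)$ that sends $\phi$ to the entry $\phi_e$ of its $P$ member. This is a prime ideal. Define $\mathfrak p'_f$ likewise for edges $f$ of $P'$.

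Suppose $\phi\in\bigcap_f\mathfrak p'_f$. By Proposition \ref{prop:labels}, the family $F=\sum_e\omega_e\phi_e^2$ lies in $\mO_0$. Since $F_{P'}=0$, we have $\langle F_P\rangle_k=0$ for all $k$. The function $F_P$ is non-negative and analytic. If it were nonzero, its lowest Taylor term at $a=\one$ would be non-negative and of even degree, contradicting Lemma \ref{lem:noise}(b). So $F_P=0$, which means $\phi\in\bigcap_e\mathfrak p_e$. By symmetry,
\[
\bigcap_e\mathfrak p_e=\bigcap_f\mathfrak p'_f .
\]
A prime ideal that contains a finite intersection of ideals contains one of them. Apply this to an ideal that is minimal among all the $\mathfrak p_e$ and $\mathfrak p'_f$. We find edges $e_0,f_0$ with $\mathfrak p_{e_0}=\mathfrak p'_{f_0}$.

The fraction field $\F_0$ of $\mathcal R/\mathfrak p_{e_0}$ thus embeds in both $\R(a)$ and $\R(a')$. Let $\F$ be the quotient of $\R(a)\otimes_{\F_0}\R(a')$ by a maximal ideal. This field contains $\R(a)$ and $\R(a')$, and in it every label takes the same value at $e_0\in E$ and at $f_0\in E'$.

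\medskip
\emph{Step 2: propagation to all pairs.} View each label as a vector in $\F^{E\sqcup E'}$, and each $H^B$ as a block diagonal matrix on $E\sqcup E'$. Let $\Lambda_\F$ be the $\F$-span of the labels. By \eqref{eq:polar}, it is closed under $\sA^P_g$ and $\sA^{\Pi_1}_g$ for all polynomials $g$ over $\F$.

Call two elements of $E\sqcup E'$ equivalent if all labels agree on them. The variables that occur with a negative exponent in $R_{uv}$ are exactly $a_u$ and $a_v$, since every vertex has a neighbor. So the $R_e$ with $e\in E$ are distinct, and the same holds on $E'$. Each class therefore has at most one element in $E$ and at most one in $E'$.

Since $\F$ is infinite, some $\lambda\in\Lambda_\F$ takes distinct values on distinct classes. Fix a class $Z$. By Hermite interpolation, choose $g$ so that $g'$ vanishes at all values of $\lambda$, and $g$ vanishes at all of them except that $g(\lambda_Z)=1$. Then
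\[
\sA^B_g(\lambda)_e=3(\lambda_e-\lambda_Z)^2\sum_{e'\in Z}H^B_{ee'} .
\]
This vector is constant on classes. So if $e\in E$ and $f\in E'$ are equivalent, and $Z$ is any other class, then
\begin{equation}\label{eq:equit}
\sum_{e'\in Z\cap E}H^B_{ee'}=\sum_{f'\in Z\cap E'}H^B_{ff'},\qquad B\in\{P,\Pi_1\}.
\end{equation}
Each sum has at most one term.

With $\beta_v=\nu_v/a_v$, definition \eqref{eq:RH} reads
\begin{equation}\label{eq:HPi}
H^{\Pi_1}_{uv,vw}=\nu_w^2\,\frac{\beta_u-\beta_v}{\beta_w}\neq0 .
\end{equation}
By \eqref{eq:equit}, if $e$ has an equivalent element in $E'$, then so does every pair that meets $e$. Starting from $e_0$, we obtain a bijection $\iota:E\to E'$ with
\begin{equation}\label{eq:iso}
H^B_{ee'}=H^B_{\iota e,\iota e'}\qquad\text{for all }e,e'\in E\text{ and }B\in\{P,\Pi_1\}.
\end{equation}

\medskip
\emph{Step 3: recovering the operator.} By \eqref{eq:HPi} and \eqref{eq:iso}, two pairs meet if and only if their images do. As in \cite{Whi32}, this forces $\iota$ to come from a permutation of $V$. Indeed, since $|V|\geq5$, the sets of $|V|-1$ mutually intersecting pairs are exactly the stars, and each pair is the intersection of two stars. After relabeling $P'$, we may assume $\iota$ is the identity.

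For $B=\Pi_1$, equation \eqref{eq:iso} now says that for distinct $u,v,w$,
\[
\frac{\beta'_u-\beta'_v}{\beta_u-\beta_v}=\frac{\nu_w^2\,\beta'_w}{(\nu'_w)^2\,\beta_w}.
\]
Any two choices of $w$ are both avoided by some pair $uv$. So both sides equal a single element $c\in\F\setminus\{0\}$. The left side gives $\beta'_v=c(\beta_v+b)$ for some $b\in\F$. The right side then gives
\[
b=\big((\nu'_w/\nu_w)^2-1\big)\beta_w\qquad\text{for every }w .
\]
The $\beta_w$ are linearly independent over $\R$. Hence $b=0$ and $\nu'=\nu$, and $a'$ is proportional to $a$.

For $B=P$, equation \eqref{eq:iso} becomes
\[
\frac{P_{uw}}{a_u}-\frac{P_{vw}}{a_v}=\frac{P'_{uw}}{a_u}-\frac{P'_{vw}}{a_v}.
\]
By linear independence, $P$ and $P'$ agree off the diagonal. Their diagonals agree as well, because $P\nu=\nu=P'\nu$. This proves \eqref{eq:goal}. \qed

\subsection{Proof of Corollary \ref{cor:one}}\label{sec:cor-pf}

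Take two non-isomorphic connected graphs on $N$ vertices. By \eqref{eq:goal}, some family \eqref{eq:obs} has $\langle F_P\rangle_k\neq\langle F_{P'}\rangle_k$ for some $k$. At the corresponding depth, consider the coefficient of $n^{-k}$ in $m^{(L+1)}_P-m^{(L+1)}_{P'}$. It is analytic in $(t_\ell)$ and polynomial in $1/C$. It is not identically zero, since it is nonzero at a point with $t_1=0$ and $1/C=0$.

Appending layers with $t=0$ does not change $m$. So one depth $L$ serves all of the finitely many pairs of graphs. By Lemma \ref{lem:trace}, for each pair some coefficient of some $r^{(\ell)}_P-r^{(\ell)}_{P'}$ with $2\leq\ell\leq L+1$ is also not identically zero.

For almost every $(t_\ell)$, each of these finitely many coefficients is a nonzero polynomial in $1/C$. All of them are then nonzero for large $C$, and the corresponding differences are nonzero for large $n$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}\label{sec:sharp-pf}

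\emph{Step 1: the operators.} Let $T$ be a connected cubic graph with $|T|$ vertices. The colored graph $X(T)$ of \cite{CFI92} has four color classes for each vertex $p$ of $T$:
\begin{itemize}
\item a \emph{port} $Z_{p,f}=\{\pm1\}$ for each of the three edges $f$ at $p$;
\item a \emph{middle class} $Z_p$, consisting of the four sign vectors $(\alpha_f)_{f\ni p}$ with product $1$.
\end{itemize}
The vertex $\alpha\in Z_p$ is adjacent to $\alpha_f\in Z_{p,f}$. The two ports of each edge of $T$ are joined by matching equal signs. The graph $\tilde X(T)$ is the same, except that on one edge $f_0$ opposite signs are matched. Both graphs are cubic. By \cite[Theorems 5.2 and 6.4, Corollary 6.5]{CFI92}, for each $d$ one can choose $T$ with $|T|=O(d)$ so that these two colored graphs are $d$-WL equivalent.

Give all their edges weight $1$. Add a vertex $o$, joined to each vertex of each class $Z$ with weight $b_Z\in[1,2]$, where the $b_Z$ are distinct. The classes and $\{o\}$ form an equitable partition with the same quotient in both graphs, so the top eigenvalues agree. Dividing by this eigenvalue gives admissible operators $P$ and $P'$. Adding a uniquely colored vertex preserves WL equivalence, and the weights are determined by colors and adjacency. So $P$ and $P'$ are $d$-WL equivalent. By Theorem \ref{thm:wl}, it remains to show that
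\[
\ord(P,P')\leq k:=|T|/2+1 .
\]

Before normalization, the value $R_{ov}(\one)$ for $v\in Z$ is $\deg(o)+3+3b_Z$, where the weighted degree $\deg(o)$ is at least $40$. For pairs that avoid $o$ the value is at most $12$. So for each class $Z$ there is a number $\rho_Z$, common to both operators, such that $R_e(\one)=\rho_Z$ exactly when $e=ov$ with $v\in Z$.

\medskip
\emph{Step 2: sending labels between classes.} Put $y=a-\one$. Call a family $\lambda$ \emph{$j$-flat} if all its entries are $O(|y|^j)$. In that case write $[\lambda]_v$ for the degree $j$ Taylor term of $\lambda_{ov}$.

Let $Z\neq Z'$ be classes, let $i\in\{1,2\}$, and let $\lambda^1,\dots,\lambda^i$ be labels that are $j_1$-flat, \dots, $j_i$-flat. We claim that some $(j_1+\dots+j_i)$-flat label $\mu$ satisfies
\begin{equation}\label{eq:send}
[\mu]_u=\sum_{w\in Z}\big(\one_{\{w\text{ adjacent to }u\}}-b_Z\big)\,[\lambda^1]_w\cdots[\lambda^i]_w\qquad\text{for all }u\in Z'.
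\end{equation}
When $i=1$, we claim that the $1$-flat family $R-R(\one)$ is also allowed as $\lambda^1$.

Choose $g$ so that $g,g',\dots,g^{(i+1)}$ vanish at all values of $R(\one)$ for both operators, except that $g^{(i+1)}(\rho_Z)=1$. View the bracket in \eqref{eq:A} as a function of $(\lambda_e,\lambda_{e'})$, and evaluate its partial derivatives of order at most $i$ at $(R_e(\one),R_{e'}(\one))$. All of them vanish, except for the $i$th derivative in the second variable when $R_{e'}(\one)=\rho_Z$. That derivative equals $-(R_e(\one)-\rho_Z)^3$. Also $H^P_{ou,ow}(\one)=P_{uw}-P_{ow}$. Since $\rho_{Z'}\neq\rho_Z$, a constant multiple of
\[
\partial_{\tau_1}\cdots\partial_{\tau_i}\,\sA^P_g\big(R+\tau_1\lambda^1+\dots+\tau_i\lambda^i\big)\Big|_{\tau=0}
\]
satisfies \eqref{eq:send}. It is a label by \eqref{eq:polar}. For $\lambda^1=R-R(\one)$, a first order Taylor expansion shows that a multiple of $\sA^P_g(R)$ works.

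\medskip
\emph{Step 3: computing the parity.} Say that a flat family \emph{carries} the polynomial $U$ on a port if $[\lambda]_\alpha=S+\alpha U$ there for $\alpha=\pm1$, with $S$ and $U$ common to both operators. Formula \eqref{eq:send} gives two rules.
\begin{itemize}
\item If $U$ is carried on one port of an edge $f\neq f_0$, then some label carries $U$ on the other port of $f$.
\item If $U_1$ and $U_2$ are carried on two ports of $p$, then some label carries $U_1U_2$ on the third.
\end{itemize}
For the second rule, first send each input to $Z_p$, where it takes the form $S_j+\alpha_jU_j$. Then send the product to the third port, and use
\[
\sum_{\alpha_1\alpha_2=\alpha}(S_1+\alpha_1U_1)(S_2+\alpha_2U_2)=2S_1S_2+2\alpha U_1U_2 .
\]
In both rules an input may be a label or $R-R(\one)$.

Choose a spanning tree of $T$ that contains $f_0$. Exactly $k$ edges of $T$ lie outside it. For each such edge $f$, pick one of its ports. The linear Taylor term of $R_{ov}$ is $\sum_wP_{vw}(y_w-y_v)$ plus a term independent of $v$. The two vertices of a port are not adjacent, and this port is not incident to the twisted matching. Hence $R-R(\one)$ carries a nonzero linear form $\ell_f(y)$ on it. By the first rule, $\ell_f$ is carried on the other port of $f$ too.

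Now apply the two rules from the leaves of the tree towards $f_0$. We obtain labels $\lambda$ and $\tilde\lambda$ that carry polynomials $U$ and $\tilde U$ on the two ports $Z$ and $\tilde Z$ of $f_0$. Each non-tree edge enters once at each of its ends, so
\[
U\tilde U=\prod_f\ell_f^2 ,
\]
which has degree $2k$. Send $\lambda$ from $Z$ to $\tilde Z$. The resulting label $\mu$ has $[\mu]_\alpha=S+\alpha U$ for $P$ and $[\mu]_\alpha=S-\alpha U$ for $P'$, with the same $S$.

Let $q$ be a polynomial that equals $1$ at $\rho_{\tilde Z}$ and vanishes at all other values of $R(\one)$. By Proposition \ref{prop:labels},
\[
F=\sum_e\omega_e\,q(R_e)\,\mu_e\tilde\lambda_e\in\mO_0 .
\]
For $v\in\tilde Z$ we have
\[
F_P-F_{P'}=4P_{ov}\prod_f\ell_f(y)^2+O(|y|^{2k+1}).
\]
By Lemma \ref{lem:noise}(b), $P$ and $P'$ do not agree at order $k$. By Lemma \ref{lem:noise}(a), $\ord(P,P')\leq k$. \qed

\end{document}
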